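# A Root-Exponentially Convergent Ordered-Subsets Algorithm for Nondegenerate PET Reconstruction, with Lower Bounds for Lipschitz Image-Dependent Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We studied how much subiteration-dependent preconditioners (SDPs) can accelerate block sequential regularized expectation maximization (BSREM) when only the current image is stored. We have constructed an SDP that is a rapidly oscillating function of the pixel value. Its image error after $k$ iterations is $O(e^{-c\sqrt k})$, against the classical $O(1/k)$. It needs a bound on the problem constants, and it applies to smooth, strongly convex problems with a nondegenerate minimizer. Under a ray-coverage condition, these include positron emission tomography (PET) with the relative difference prior (RDP), for almost every background.

We have also proved two worst-case lower bounds for this class, using objectives that are not Poisson likelihoods. They apply to SDPs that depend only on the subiteration and the current image, treat the pixels of a constant image alike, and have uniformly Lipschitz step-size functions. First, the error is at least $e^{-C\sqrt{k\ln k}}$, so the power $1/2$ is optimal and linear convergence is impossible. Second, if the multipliers have Lipschitz constant $K$ on a logarithmic scale, the error is at least of order $1/((1+K)k)$. Our construction attains this order for all sufficiently large $K$, up to the root-exponential term.

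## I. Introduction

Ordered subsets (OS) reduce the cost of PET reconstruction by using a fraction of the data in each update [1]. With noisy data the subset gradients do not vanish at the minimizer, and a constant step-size typically produces a limit cycle. BSREM removes the cycle by a diminishing relaxation [2], [3]. It is used clinically together with the RDP [4].

Step-sizes that change within an iteration were used by Tanaka and Kudo [5]. Guo *et al.* [6] went further and multiplied the BSREM preconditioner by a vector that varies with the subiteration and can be computed from the image. They proved convergence of the resulting SDP-BSREM algorithm and observed savings of 35%–50%. They gave no convergence rate and left the search for better multipliers open.

The closest known rates concern the incremental gradient method. On smooth, strongly convex sums its error is $O(1/k)$, and no predetermined sequence with one step-size per iteration improves this order [7]; see also [8]. Rajput *et al.* [9] obtained linear convergence in one dimension, using subset orders chosen with knowledge of the objective. They also showed that, with a constant step-size, reordering cannot do this in higher dimensions. Linear convergence is available if gradients are stored [10], and methods of this kind perform well in PET [11], [12]. These results suggest that a preconditioner which sees only the current image can gain at most a constant factor.

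We show that it can gain much more, and we determine nearly how much. Let $K$ be the Lipschitz constant of the logarithm of the multiplier, as a function of the logarithm of the image. For the nondegenerate problems and regular SDPs defined in section II, and all sufficiently large $K\le\infty$, the best worst-case error lies between constant multiples of
$$\frac1{Kk}+e^{-C\sqrt{k\ln k}}\qquad\text{and}\qquad\frac1{Kk}+e^{-c\sqrt k}.$$
The upper bound holds for generic RDP regularized PET problems with sufficient ray coverage, including those whose solution has zero pixels. The lower bound uses separable objectives that satisfy the hypotheses of the convergence theorem in [6]. Our constants depend on the number of pixels and are large, so we make no claim about clinical running times.

The construction uses the inconsistency of the subsets as an amplifier. A small ripple in one preconditioner, multiplied by a nonzero subset gradient, pulls each pixel toward a lattice of values. Reversing the ripple makes that lattice repelling, and the weak full gradient decides on which side the pixel leaves it. Switched periodic potentials are familiar from Brownian motors [13], and the resulting motion is a form of sign descent [14]. Our first lower bound has the flavor of binary search with delayed answers [15].

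Section II describes the model and the new preconditioner. Section III proves its rate, section IV proves the lower bounds, and section V concludes. Technical proofs are given in three appendices.

## II. Methodology

### A. Reconstruction Model and Problem Class

Let $\mathbf A\in\mathbb R_+^{p\times q}$ be the system matrix, $\mathbf g\in\mathbb R_+^p$ the counts and $\boldsymbol\gamma\in\mathbb R_{++}^p$ the mean background. The rays are divided into $M\ge2$ subsets. The model of [6] minimizes $\Phi=\sum_{i=1}^M\Phi_i$ over $\mathbb R_+^q$, where
$$\Phi_i(\mathbf f)=\langle\mathbf A_i\mathbf f,\mathbf 1\rangle-\langle\ln(\mathbf A_i\mathbf f+\boldsymbol\gamma_i),\mathbf g_i\rangle+\frac\beta M\sum_j\sum_{l\in N_j}\frac{(f_j-f_l)^2}{f_j+f_l+\gamma_R|f_j-f_l|+\epsilon_R}.\tag{1}$$
We take $\beta,\epsilon_R>0$, $\gamma_R\ge0$, and symmetric neighborhoods $N_j$ that form a connected graph. Then each $\Phi_i$ is $C^2$, and $\nabla^2\Phi$ is positive definite on $\mathbb R_+^q$ if $\mathbf A^\top\mathbf g\ne\mathbf 0$ [6, Appendix A].

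BSREM uses a strict upper bound $U$ for the pixels of the minimizer $\mathbf f^*$. We choose the unit of activity so that $U=1$, and put $\mathcal B=[0,1]^q$. The BSREM preconditioner is then
$$\mathbf S(\mathbf f)=\operatorname{diag}\big(s(f_j)/p_j\big),\qquad s(x)=\min\{x,1-x\},$$
where the $p_j>0$ are the pixel sensitivities.

As in [6], the analysis uses only general properties of the objective. For $\Gamma\ge2$, let $\mathcal P(\Gamma)$ be the class of problems $(\Phi_i,p_j)$ that satisfy the following conditions.

- **(P1)** Each $\Phi_i$ is $C^2$ on $\mathcal B$, with $\|\nabla\Phi_i\|_\infty\le\Gamma$ and $\|\nabla^2\Phi_i\|_2\le\Gamma$. Moreover, $\nabla^2\Phi\succeq\mathbf I/\Gamma$ and $1/\Gamma\le p_j\le\Gamma$.
- **(P2)** At the minimizer $\mathbf f^*$ over $\mathcal B$, each pixel is warm or cold. It is *warm* if $s(f_j^*)\ge1/\Gamma$ and $|\partial_j\Phi_1(\mathbf f^*)|\ge1/\Gamma$. It is *cold* if $f_j^*=0$ and $\partial_j\Phi(\mathbf f^*)\ge1/\Gamma$.

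Condition (P2) is our nondegeneracy assumption. It asks for an inconsistent first subset at positive pixels and for strict complementarity at zero pixels. The next result, proved in Appendix A, shows that it is generic.

**Proposition 1.** *Suppose that every pixel is seen by a ray of the first subset with a positive count. Suppose also that the rows of $\mathbf A$ with positive counts in the other subsets have rank $q$. Then, for almost every $\boldsymbol\gamma$, model (1) belongs to $\mathcal P(\Gamma)$ for all sufficiently large $\Gamma$.*

### B. SDP-BSREM with Image-Dependent Multipliers

Fix an initial image $\mathbf f^0\in(0,1)^q$. SDP-BSREM sets $\mathbf f^{k,0}=\mathbf f^k$, computes
$$\mathbf f^{k,i}=\mathbf f^{k,i-1}-\lambda_k\operatorname{diag}\big(\boldsymbol\alpha^{k,i}(\mathbf f^{k,i-1})\big)\,\mathbf S(\mathbf f^{k,i-1})\nabla\Phi_i(\mathbf f^{k,i-1})\tag{2}$$
for $i=1,\dots,M$, and sets $\mathbf f^{k+1}=\mathbf f^{k,M}$. In [6], a safeguard resets pixels that leave $(0,1)$. It is never activated in the runs considered here.

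A *rule* consists of numbers $\lambda_k>0$ and functions $\boldsymbol\alpha^{k,i}:(0,1)^q\to\mathbb R_{++}^q$, fixed before the problem is given. Thus the image is the only information carried between subiterations. We consider three conditions on a rule.

- **(R1)** For each $x\in(0,1)$, the entries of $\boldsymbol\alpha^{k,i}(x\mathbf 1)$ are equal.
- **(R2)** The step-size functions $\eta^{k,i}(x)=\lambda_k\alpha_1^{k,i}(x\mathbf 1)s(x)$, extended by zero at $0$ and $1$, have a common Lipschitz constant $L\ge1$.
- **(R3)** $\|\ln\boldsymbol\alpha^{k,i}(\mathbf f)-\ln\boldsymbol\alpha^{k,i}(\mathbf f')\|_\infty\le K\|\ln\mathbf f-\ln\mathbf f'\|_\infty$ for all $k,i,\mathbf f,\mathbf f'$.

We call $K$ the *roughness*. The value $K=\infty$ means that (R3) is not imposed.

The preconditioners P1, P2, M1 and M2 of [6] use either no image information or the numerical gradient of an iterate. Along a sequence of constant images that gradient is zero, and their multipliers reduce to bounded, predetermined scalars. Our lower bounds use only such sequences, so they cover these four preconditioners with $K=0$.

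### C. The Ripple Preconditioner

Set
$$\theta=\frac1{4M\Gamma^2},\qquad b=\frac1{2\Gamma^3},\qquad\varrho=\frac1{1+\theta b}.$$
Let $w$ be the triangle wave defined by $w(y)=y$ for $|y|\le1/2$ and $w(y+1)=-w(y)$. Given a spacing $\Delta>0$, a gain $\kappa\ge2$ with $\kappa\Delta\le\theta$, and a sign $\sigma$, define
$$\alpha_j^{k,i}(\mathbf f)=h_k(f_j)\cdot\begin{cases}1+\sigma\kappa\Delta\,w(f_j/\Delta),&i=1,\\1,&i>1,\end{cases}\tag{3}$$
where
$$h_k(x)=\min\Big\{\frac\theta{\lambda_k},\ \max\Big\{1,\frac1{2\Gamma x}\Big\}\Big\}.$$
The factor $h_k$ keeps the cold pixels decreasing when $\lambda_k$ is very small.

The iterations are grouped as follows.

- A *block of rank $m$* consists of $n_m=\lceil\theta/(\kappa\Delta m^2)\rceil$ iterations with $\lambda_k=\theta/(\kappa n_m)$.
- A *phase* consists of blocks of ranks $1,2,\dots,\bar m,\bar m,\dots,2,1$ with the same $\sigma$. Here $\bar m=O(\ln\kappa)$ is the least integer with $\varrho^{\bar m}\le\theta/\kappa$.
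- A *cycle* consists of three phases, with $\sigma=+1,-1,+1$.

In a block of rank $m$ we have
$$\sum_k\kappa\lambda_k=\theta,\qquad\Delta/2\le\lambda_k\le m^2\Delta.\tag{4}$$
The steps are therefore smallest near a reversal of the ripple, when the direction of motion is decided. Table I gives the complete rule. Its constants $k_0,\lambda,\kappa_0,T$ are fixed in the proof of Theorem 5.

**Table I. The ripple rule with roughness $K\in[2\kappa_0,\infty]$**

| Part | Iterations |
|---|---|
| Start | $k_0$ iterations with $\lambda_k=\lambda\le\theta$ and $\boldsymbol\alpha^{k,i}=\mathbf 1$ |
| Stage $r=0,1,\dots$ | $T$ cycles with $\Delta=\Delta_r=2^{-r}\theta/\kappa_0$ and $\kappa=\kappa_r=\min\{K/2,\ \theta/((r+1)\Delta_r)\}$ |

Note that $\kappa_r\ge\kappa_0$ for all $r$. The rule clearly satisfies (R1). The derivative of $\ln\alpha_j^{k,i}$ with respect to $\ln f_j$ has magnitude at most $1+3\kappa/2\le K$, which gives (R3).

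The function $\lambda_kh_ks$ is $2\theta$-Lipschitz and is bounded by $\min\{\lambda_k/2,\theta s\}$. The ripple factor in (3) is $\kappa$-Lipschitz and at most $3/2$. Since $\kappa\lambda_k\le\theta$, condition (R2) holds with $L=1$. The same bounds give
$$|f_j^{k,i}-f_j^{k,i-1}|\le\min\big\{\Gamma^2\lambda_k,\ s(f_j^{k,i-1})/(2M)\big\},\tag{5}$$
so all subiterates remain in $(0,1)^q$.

## III. Convergence Rate of the Ripple Rule

In this section and its appendices, $c$ and $C$ denote positive constants that depend only on $\Gamma,q,M$ and $\mathbf f^0$.

We begin with one pixel during one phase. Measured in units of $\Delta$, a warm pixel will satisfy
$$y_{k+1}=y_k-\theta_k\big(\varsigma\,b_kw(y_k)+v_k/\kappa\big),\qquad b\le b_k\le\frac1{2\theta},\qquad|v_k|\le\frac{b\kappa}2,\tag{6}$$
where $\theta_k=\kappa\lambda_k$ and $\varsigma=\pm1$ is fixed during the phase. Call an integer *repelling* if $\varsigma w$ has slope $-1$ there. The next two lemmas are proved in Appendix B.

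**Lemma 2.** *(a) As long as (6) holds, $y_k$ stays within distance $2$ of its value at the start of the phase.*

*(b) Let $C_1>0$ and $C_*=C_1+2+2C_1\sum_{m\ge1}m^2\varrho^{m-1}$. Suppose that (6) holds throughout the phase, and that $v_k\ge C_*-C_1m^2$ in each block of rank $m$. If the phase starts at or below a repelling integer $z$, then it ends at or below $z-1$.*

Thus a gradient of order $\Delta$ moves a pixel by $\Delta$, although the relaxation parameters of the phase sum to only $O(\kappa^{-1}\ln\kappa)$.

We next treat all pixels together. Let $\bar{\mathbf f}$ denote $\mathbf f$ with its cold pixels set to zero, and let $E(\mathbf f)=\Phi(\bar{\mathbf f})-\Phi(\mathbf f^*)$.

**Lemma 3.** *There is $C_2\ge1$, depending only on $\Gamma,q,M$, with the following property. For every $B>0$ there is $\kappa_0\ge2$ such that, for every problem in $\mathcal P(\Gamma)$, a cycle with $\kappa\ge\kappa_0$ and $\kappa\Delta\le\theta$ behaves as follows. Suppose that it starts from $\mathbf f$ with $\|\bar{\mathbf f}-\mathbf f^*\|_2\le B\Delta$ and with all cold pixels at most $\Delta^2$.*

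*(a) After each iteration, every warm pixel is within $6\Delta$ of its starting value. Each iteration multiplies every cold pixel by at most $e^{-\theta/(4\Gamma^2)}$.*

*(b) The final image $\mathbf f^+$ satisfies*
$$E(\mathbf f^+)\le E(\mathbf f)-\Delta\sqrt{E(\mathbf f)/\Gamma}+C_2\Delta^2.$$

Ordinary BSREM supplies the starting image for the first stage, as proved in Appendix A.

**Lemma 4.** *For every $\delta>0$ there are $\lambda\in(0,\theta]$ and $k_0$ such that the first part of Table I gives $\|\mathbf f^{k_0}-\mathbf f^*\|_2\le\delta$ for every problem in $\mathcal P(\Gamma)$.*

These lemmas yield the upper bound.

**Theorem 5.** *The constants in Table I can be chosen, depending only on $\Gamma,q,M,\mathbf f^0$, so that for every $K\in[2\kappa_0,\infty]$, every problem in $\mathcal P(\Gamma)$ and every $k\ge1$,*
$$\|\mathbf f^k-\mathbf f^*\|_2+\sqrt{\Phi(\mathbf f^k)-\Phi(\mathbf f^*)}\le C\Big(\frac1{Kk}+e^{-c\sqrt k}\Big).$$

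*Proof.* Choose an integer $E_0\ge4\Gamma C_2^2+C_2$, and take $\kappa_0$ from Lemma 3 with $B=\sqrt{8\Gamma E_0}$. Choose an integer $T\ge\max\{3E_0,6\Gamma^2/\theta\}$. Take $\lambda$ and $k_0$ from Lemma 4 with $\delta=\Delta_0^2$.

We claim that stage $r$ starts with $E\le4E_0\Delta_r^2$ and with all cold pixels at most $\Delta_r^2$. This holds for $r=0$, since $E(\mathbf f)\le M\Gamma\|\bar{\mathbf f}-\mathbf f^*\|_2^2/2$.

Suppose that it holds for $r$, and put $e=E/\Delta_r^2$. Strong convexity gives $\|\bar{\mathbf f}-\mathbf f^*\|_2^2\le2\Gamma E$, so Lemma 3 applies whenever $e\le4E_0$. One cycle then gives
$$e^+\le e-\sqrt{e/\Gamma}+C_2\le\max\{e-1,E_0\},$$
as one sees by comparing $e$ with $4\Gamma C_2^2$. Hence the lemma applies to every cycle of the stage. After $T$ cycles we have $e\le E_0$, and the cold pixels have decreased by a factor of at least $4$. This proves the claim for $r+1$.

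By Lemma 3(a), every iterate in stage $r$ is within $C\Delta_r$ of $\mathbf f^*$. Its objective gap is at most $C\Delta_r^2$, because its cold pixels are at most $\Delta_r^2$ and $\nabla\Phi(\mathbf f^*)$ vanishes on the warm pixels.

A phase of stage $r$ has at most
$$\frac{4\theta}{\kappa_r\Delta_r}+2\bar m\le C\Big(\frac{2^r}K+r+1\Big)$$
iterations. If iteration $k$ belongs to stage $r$, then $k\le C(2^r/K+(r+1)^2)$. Therefore $2^{-r}\le C/(Kk)$ or $r+1\ge c\sqrt k$, and either alternative gives the bound. The first $k_0$ iterations are covered by enlarging $C$. ∎

We compare the rule with conditions (iv)–(vi) of [6], for a problem without cold pixels. The proof of Lemma 3 shows that $h_k=1$ along the run. In stage $r$, the multipliers thus differ from $1$ by at most $\kappa_r\Delta_r\le\theta/(r+1)$, and the relaxation parameters sum to $6T\bar m\theta/\kappa_r$. It follows that $\boldsymbol\alpha^{k,i}\to\mathbf 1$, $\sum_k\lambda_k\|\boldsymbol\alpha^{k,i}-\mathbf 1\|_\infty<\infty$ and $\sum_k\lambda_k^2<\infty$.

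For finite $K$ we also have $\sum_k\lambda_k=\infty$, so all three conditions hold. For $K=\infty$ this sum is finite, and by (4) and (5) the subiterates also converge root-exponentially. Giving up $\sum_k\lambda_k=\infty$ is necessary for that conclusion. Indeed, if the multipliers have a positive limit and $\mathbf f^k\to\mathbf f^*$, the first subiteration eventually moves each warm pixel by at least a fixed multiple of $\lambda_k$.

## IV. Lower Bounds

Throughout this section, the rule satisfies (R1) and (R2), the initial image is constant, and $\Gamma\ge96L$.

### A. Reduction to a Scalar Iteration

Let $\mu=1/96$. Let $\mathcal F$ be the set of functions $\varphi$ on $[0,1]$ whose difference quotients lie in $[\mu,3\mu]$ and whose zero $a(\varphi)$ lies in $[1/4,3/4]$. Choose $\xi_1,\dots,\xi_M$ with sum zero and $1/16\le|\xi_i|\le1/8$. For smooth $\varphi\in\mathcal F$, the problem
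$$p_j=1,\qquad\Phi_i(\mathbf f)=\frac1L\sum_j\int_0^{f_j}\big(\xi_i+\varphi(x)\big)\,dx$$
belongs to $\mathcal P(\Gamma)$ and has minimizer $a(\varphi)\mathbf 1$.

By (R1), all subiterates are constant images. We number them consecutively as $x_n\mathbf 1$ and write $\eta_n=\eta^{k,i}/L$ for $n=kM+i-1$. Then
$$x_{n+1}=x_n-\eta_n(x_n)\big(\xi_i+\varphi(x_n)\big).\tag{7}$$
Here $\eta_n$ is $1$-Lipschitz, $\eta_n\le s$, and $1/32\le|\xi_i+\varphi|\le5/32$. Consequently
$$\eta_n(x_n)/32\le|x_{n+1}-x_n|\le\eta_n(x_n)/4,\tag{8}$$
and the difference quotients of the map in (7) lie in $[3/4,5/4]$. If $\tilde x_n$ is a trajectory for another $\tilde\varphi\in\mathcal F$, then
$$\tilde x_{n+1}-x_{n+1}=\tau_n(\tilde x_n-x_n)+\eta_n(x_n)(\varphi-\tilde\varphi)(x_n).\tag{9}$$
Here $\tau_n\in[3/4,5/4]$ is a difference quotient of the map for $\tilde\varphi$, and we set $\tau_n=1$ if $\tilde x_n=x_n$. In particular, lowering $\varphi$ at the visited points raises the trajectory.

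Fix $k\ge1$, and put
$$N=kM,\qquad\varepsilon=\sup_{\varphi\in\mathcal F}|x_N-a(\varphi)|.$$
Every member of $\mathcal F$ is a uniform limit of smooth members with the same zero. By (9), it follows that $\sup_{\mathcal P(\Gamma)}\|\mathbf f^k-\mathbf f^*\|_2\ge\varepsilon$.

### B. A Bound for Arbitrary Roughness

An accurate rule must take very small steps near the minimizer. The information gained by such a step needs many further steps to affect the position appreciably. The minimizer can therefore be hidden between the points visited in the meantime.

To make this precise, define
$$\varphi_a(x)=2\mu(x-a),\qquad\varphi_a^\pm(x)=\varphi_a(x)\pm\mu|x-a|.$$
Let $u_n(a)$ and $l_n(a)$ be the trajectories from $x_0$ for $\varphi_a^-$ and $\varphi_a^+$, respectively. By (9), both are continuous and nondecreasing in $a$, and $l_n\le u_n$. For $J=[1/3,2/3]$ and $0<e\le1/12$, set
$$G_n(e)=\{a\in J:\ u_n(a-e)\ge l_n(a+e)\}.$$
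These are the locations at which the rule has not yet separated the minimizers $a-e$ and $a+e$. The following lemma is proved in Appendix C. In it, $|\cdot|$ denotes Lebesgue measure.

**Lemma 6.** *There is an absolute integer $D_0\ge1$ such that, if $D\ge D_0$, $n<n'\le n+D$ and $0<2e'\le e\le2^{-8D}$, then*
$$|G_n(e)\setminus G_{n'}(e')|\le12(n'-n)\,e'/e+2\sqrt{e'}.$$

**Theorem 7.** *Under the assumptions of this section, there is an absolute constant $C$ such that, with $N=kM$,*
$$\sup_{\mathcal P(\Gamma)}\|\mathbf f^k-\mathbf f^*\|_2\ge\exp\big(-C\sqrt{N\ln N}\big).$$

*Proof.* Let $D=D_0+\lceil\sqrt{N\ln N}\rceil$, and split the $N$ steps into $\bar r=\lceil N/D\rceil$ consecutive groups of at most $D$ steps. Put $e_r=2^{-8D}(100N)^{-r}$. Apply Lemma 6 to the $r$th group with $e=e_{r-1}$ and $e'=e_r$.

Initially $G_0(e_0)=J$. The total measure lost is at most
$$\frac{12}{100}+2\sum_{r\ge1}\sqrt{e_r}<\frac13.$$
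Hence there is some $a\in G_N(e_{\bar r})$, and for this $a$,
$$a-e_{\bar r}+\varepsilon\ge u_N(a-e_{\bar r})\ge l_N(a+e_{\bar r})\ge a+e_{\bar r}-\varepsilon.$$
Thus $\varepsilon\ge e_{\bar r}$. Finally, $\ln(1/e_{\bar r})=8D\ln2+\bar r\ln(100N)\le C\sqrt{N\ln N}$. ∎

### C. A Bound in Terms of Roughness

**Theorem 8.** *If the rule also satisfies (R3) with $0\le K<\infty$, then*
$$\sup_{\mathcal P(\Gamma)}\|\mathbf f^k-\mathbf f^*\|_2\ge\frac{2^{-23}}{(1+K)Mk}.$$

*Proof.* Put $\Lambda=1+K$ and $H=2^{21}$. The preceding proof shows that $\varepsilon>0$. We may assume that $\Lambda H\varepsilon\le1$, since otherwise the claim holds.

We first assign a weight to each step. For $0\le\zeta\le1$, let
$$\varphi^\zeta(x)=2\mu(x-\tfrac12)+\zeta\mu\big(|x-\tfrac12|-12\varepsilon\big).$$
These functions belong to $\mathcal F$, and their zeros increase from $1/2$ to $1/2+4\varepsilon$. Hence $x_N$ increases by at least $2\varepsilon$ between $\zeta=0$ and $\zeta=1$. Divide $[0,1]$ into equal intervals of length $\delta$. For one of them, the trajectories $x_n$ and $\tilde x_n$ at its left and right endpoints satisfy $\tilde x_N-x_N\ge2\varepsilon\delta$. Define
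$$d_n=|x_n-\tfrac12|,\qquad\chi_n=\frac{\eta_n(x_n)}{s(x_{n+1})},\qquad r_n=\frac{\tau_ns(x_n)}{s(x_{n+1})}.$$

By (8) and (9), $s(x_n)\ge(3/4)^Ns(x_0)$ and $|\tilde x_n-x_n|=O(\delta)$ for fixed $N$. For sufficiently small $\delta$, condition (R3) therefore gives
$$|\eta_n(\tilde x_n)-\eta_n(x_n)|\le(1+2K)\frac{\eta_n(x_n)}{s(x_n)}|\tilde x_n-x_n|.$$
Thus $|\tau_n-1|\le\Lambda\eta_n(x_n)/(2s(x_n))$. Together with (8), this yields
$$0<r_n\le5/3,\qquad|r_n-1|\le\Lambda\chi_n.\tag{10}$$

For $0\le n<N$, let $Q_n=\prod_{n<l<N}r_l$ and $\omega_n=Q_n\chi_n$, and put $\Omega=\sum_n\omega_n$. Dividing (9) by $\delta s(x_{n+1})$ and solving the recursion gives
$$\mu\sum_n\omega_n(12\varepsilon-d_n)=\frac{\tilde x_N-x_N}{\delta s(x_N)}\ge4\varepsilon.$$
Also, $Q_{n-1}-Q_n\le\Lambda\omega_n$ by (10), and $Q_{N-1}=1$. We conclude that
$$\Omega\ge1,\qquad\sum_n\omega_nd_n\le12\varepsilon\Omega,\qquad Q_n\le1+\Lambda\Omega\le2\Lambda\Omega.\tag{11}$$

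We next show that most of the weight belongs to small steps. Call step $n$ *far* if $d_n>48\varepsilon$. Otherwise call it *long* if $\chi_n>H\varepsilon$, and *short* if $\chi_n\le H\varepsilon$. By (11), the far steps have total weight at most $\Omega/4$.

Let step $n$ be long. Then $s(x_{n+1})\ge1/4$, so this step moves the iterate by at least $\chi_n/128$. Any step $l$ moves it by at most $\chi_l/8$. Call $m\in(n,N]$ a *successor* of $n$ if $\sum_{n<l<m}\chi_l<H\varepsilon/64$. Every successor satisfies
$$d_m\ge\frac{\chi_n}{128}-48\varepsilon-\frac{H\varepsilon}{512}\ge\frac{\chi_n}{256}>48\varepsilon.$$
Since $d_N\le5\varepsilon$, the index $N$ is not a successor. Hence the values $\chi_m$ of the successors sum to at least $H\varepsilon/64$. By (10), each successor has $Q_m\ge Q_n/(\tfrac53e^{1/64})\ge Q_n/2$. Therefore
$$\sum_{m\text{ successor of }n}\omega_md_m\ge\frac{Q_n}2\cdot\frac{H\varepsilon}{64}\cdot\frac{\chi_n}{256}=64\varepsilon\,\omega_n.$$

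The successors form a run of far steps immediately after $n$, so different long steps have disjoint sets of successors. By (11), the long steps have total weight at most $12\Omega/64<\Omega/4$.

The short steps thus carry weight at least $\Omega/2$. Each has weight at most $2\Lambda\Omega H\varepsilon$, and so $\varepsilon\ge1/(4H\Lambda N)$. ∎

Theorems 5, 7 and 8 together give the estimate stated in the introduction.

**Corollary 9.** *Let $\mathbf f^0$ be constant, $\Gamma\ge96L$ and $2\kappa_0\le K\le\infty$. Let $\mathcal E_k(K)$ be the infimum, over rules satisfying (R1)–(R3), of $\sup_{\mathcal P(\Gamma)}\|\mathbf f^k-\mathbf f^*\|_2$. Then, for $k\ge2$,*
$$c\Big(\frac1{Kk}+e^{-C\sqrt{k\ln k}}\Big)\le\mathcal E_k(K)\le C\Big(\frac1{Kk}+e^{-c\sqrt k}\Big),$$
*where $c,C>0$ do not depend on $k$ or $K$.*

## V. Conclusion

We have shown that an image-dependent preconditioner can change the order of convergence of BSREM on nondegenerate problems, without stored gradients or additional projections. For the problems and rules of Corollary 9, roughness $K$ gives a gain of exactly order $K$ until the root-exponential term takes over. With unrestricted roughness, the number of iterations needed for accuracy $\varepsilon$ lies between constant multiples of $\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)$ and $\ln^2(1/\varepsilon)$. In comparison, the four preconditioners of [6] have worst-case error at least of order $1/k$.

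We have not closed the $\ln\ln(1/\varepsilon)$ gap. We also do not know whether the lower bounds hold within the Poisson model (1) itself.

## Appendix A

*Proof of Proposition 1.* Condition (P1) holds for large $\Gamma$, because $\mathcal B$ is compact and $\nabla^2\Phi$ is continuous and positive definite.

Suppose that (P2) fails for every $\Gamma$, and let $W$ be the support of $\mathbf f^*$. By the optimality conditions, $(\mathbf f^*,\boldsymbol\gamma)$ solves $\partial_l\Phi=0$ for $l\in W$, together with one further equation. That equation is either $\partial_j\Phi_1=0$ for some $j\in W$, or $\partial_j\Phi=0$ for some $j\notin W$.

Fix $W$ and $j$, and regard these as $|W|+1$ equations in $(\mathbf f_W,\boldsymbol\gamma)\in\mathbb R_{++}^{|W|+p}$. The $\boldsymbol\gamma$-gradient of $\partial_l\Phi$ is the $l$th column of $\operatorname{diag}(\mathbf g/(\mathbf A\mathbf f+\boldsymbol\gamma)^2)\mathbf A$. That of $\partial_j\Phi_1$ is the $j$th column with its entries outside the first subset replaced by zero.

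By hypothesis, the $q$ columns are already independent on the rows outside the first subset. The last vector is nonzero and vanishes on those rows. Hence the equations have independent gradients, and their solutions form a $C^1$ manifold of dimension $p-1$. Its projection to the $\boldsymbol\gamma$-space has measure zero. There are only finitely many pairs $(W,j)$. ∎

In what follows, we write $\mathbf Y_i=\mathbf S\nabla\Phi_i$ and $\mathbf Y=\sum_i\mathbf Y_i$. These fields are bounded and Lipschitz on $\mathcal B$, uniformly over $\mathcal P(\Gamma)$, and $\mathbf Y(\mathbf f^*)=\mathbf 0$.

*Proof of Lemma 4.* The solution of $\dot{\mathbf f}=-\mathbf Y(\mathbf f)$ with $\mathbf f(0)=\mathbf f^0$ remains in $(0,1)^q$, because $|Y_j|\le Cs(f_j)$. The objective is nonincreasing along it. The function
$$V(\mathbf f)=\sum_jp_j\int_{f_j^*}^{f_j}\frac{x-f_j^*}{s(x)}\,dx$$
is nonnegative, and $V(\mathbf f^0)\le C$. By convexity,
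$$\dot V=-\langle\nabla\Phi(\mathbf f),\mathbf f-\mathbf f^*\rangle\le\Phi(\mathbf f^*)-\Phi(\mathbf f).$$
Thus $\Phi(\mathbf f(t))-\Phi(\mathbf f^*)\le C/t$. By strong convexity, one value of $t$ gives $\|\mathbf f(t)-\mathbf f^*\|_2\le\delta/2$ for the whole class.

With constant relaxation $\lambda=t/k_0\le\theta$, BSREM satisfies $\mathbf f^{k+1}=\mathbf f^k-\lambda\mathbf Y(\mathbf f^k)+O(\lambda^2)$. The discrete Gronwall inequality gives $\|\mathbf f^{k_0}-\mathbf f(t)\|_2\le Ce^{Ct}\lambda$. This is at most $\delta/2$ for large $k_0$. ∎

## Appendix B

*Proof of Lemma 2.* After translation by an integer, we may assume that $\varsigma=-1$, and in part (b) that $z=0$. Regard $b_k$ and $v_k$ as fixed numbers. The maps
$$F_k(y)=y+\theta_kb_kw(y)-\theta_kv_k/\kappa$$
are nondecreasing. They satisfy $F_k(y)\le y$ on $-\frac12+2\mathbb Z$ and $F_k(y)\ge y$ on $\frac12+2\mathbb Z$. Hence points of the first set cannot be crossed upward, and points of the second cannot be crossed downward. This proves (a).

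For (b), we use the following estimate on either half of the phase. Suppose that weights $\pi_l$ are at least $1/2$ in the block of rank $1$, and lie in $[0,\varrho^{m-1}]$ in the block of rank $m\ge2$. Then (4) gives
$$\sum_l\pi_l\theta_lv_l\ge\theta\Big(\frac{C_*-C_1}2-C_1\sum_mm^2\varrho^{m-1}\Big)=\theta.\tag{12}$$

Number the iterations of the phase from zero. By monotonicity it suffices to treat $y_0=0$. Up to and including the first exit from $[-1/2,1/2]$,
$$y_k=-\frac{\Pi_k}\kappa\sum_{l<k}\frac{\theta_lv_l}{\Pi_{l+1}},\qquad\Pi_k=\prod_{l<k}(1+\theta_lb_l).$$
Each block multiplies $\Pi_k$ by a factor between $1/\varrho$ and $e^{1/2}<2$. The sum is nonnegative during the first block. By (12), it is at least $\theta$ from the end of that block to the middle of the phase. So no upward exit occurs in the first half.

If no downward exit occurred either, the value at the middle would be at most $-\varrho^{-\bar m}\theta/\kappa\le-1$, a contradiction. Since $-1/2$ cannot be crossed upward, the value at the middle is at most $-1/2$.

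By monotonicity again, it suffices to start the second half at $-1/2$. The interval $[-3/2,-1/2]$ is invariant, and on it
$$y_{k+1}+1=(1-\theta_kb_k)(y_k+1)-\theta_kv_k/\kappa.$$
The weights $\pi_l=\prod_{k>l}(1-\theta_kb_k)$, with the product taken to the end of the phase, satisfy the conditions of (12). The final value of $y+1$ is therefore at most $\varrho^{\bar m}/2-\theta/\kappa<0$. ∎

*Proof of Lemma 3.* For a warm pixel, $|Y_{1,j}(\mathbf f^*)|\ge\Gamma^{-3}=2b$. Choose $\delta_0>0$, depending only on $\Gamma,q,M$, so that the following hold within distance $\delta_0$ of $\mathbf f^*$.

- For each warm pixel, $s(f_j)\ge1/(2\Gamma)$, and $Y_{1,j}$ has constant sign and magnitude at least $b$.
- For all $i$ and $j$, $\partial_j\Phi_i$ differs from its value at $\mathbf f^*$ by at most $1/(2M\Gamma)$.

We prove (a) by induction on the iterations. Suppose that it holds before iteration $k$, which lies in a block of rank $m$. By (4) and (5),
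$$\|\mathbf f^{k,i}-\bar{\mathbf f}\|_2\le Cm^2\Delta\qquad(0\le i\le M),$$
with $C$ independent of $B$. These subiterates are within $(B+C\bar m^2)/\kappa$ of $\mathbf f^*$. Since $\bar m=O(\ln\kappa)$, this is at most $\delta_0$ if $\kappa_0$ is large enough.

For a warm pixel we then have $h_k=1$. The values $y_k=f_j^k/\Delta$ obey the recursion in (6), with
$$\varsigma=\sigma\operatorname{sign}Y_{1,j}(\mathbf f^*),\qquad b_k=|Y_{1,j}(\mathbf f^k)|,\qquad v_k=\frac1\Delta\sum_iY_{i,j}(\mathbf f^{k,i-1}).$$
Here $b\le b_k\le\Gamma^2/2\le1/(2\theta)$. Lipschitz continuity gives a constant $C_1$, independent of $B$, such that
$$|v_k-Y_j(\bar{\mathbf f})/\Delta|\le C_1m^2.\tag{13}$$
Hence $|v_k|\le CB+C_1\bar m^2\le b\kappa/2$ for large $\kappa_0$. By Lemma 2(a), the pixel moves by at most $2\Delta$ in each of the three phases.

By (5), a cold pixel is at most $2\Delta^2$ throughout the iteration. Together with (4), this gives $\lambda_kh_k=\theta$ at that pixel. Its $M$ subset derivatives sum to at least $1/(2\Gamma)$, and the ripple factor changes this sum by at most $\theta\Gamma/2\le1/(4\Gamma)$. Using $1-x\le e^{-x}$ in each subiteration, we obtain $f_j^{k+1}\le e^{-\theta/(4\Gamma^2)}f_j^k$. This completes the induction.

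For (b), let $C_*$ correspond to the constant $C_1$ in (13). Let $j$ be warm, and write $G_j=\partial_j\Phi(\bar{\mathbf f})$. If $G_j\ge2\Gamma^2C_*\Delta$, then $Y_j(\bar{\mathbf f})\ge C_*\Delta$, and Lemma 2(b) applies in all three phases.

Let $z$ be the smallest integer that is repelling in the first phase and is at least $f_j/\Delta$. Then $z<f_j/\Delta+2$. Reversing $\sigma$ makes $z-1$ repelling in the second phase and $z-2$ repelling in the third. Thus $f_j^+\le(z-3)\Delta\le f_j-\Delta$. Symmetrically, $f_j^+\ge f_j+\Delta$ if $G_j\le-2\Gamma^2C_*\Delta$.

Since $|f_j^+-f_j|\le6\Delta$ in all cases, every warm pixel satisfies
$$G_j(f_j^+-f_j)\le-\Delta|G_j|+14\Gamma^2C_*\Delta^2.$$
Taylor's formula now gives
$$E(\mathbf f^+)\le E(\mathbf f)-\Delta\sum_{j\text{ warm}}|G_j|+C_2\Delta^2,\qquad C_2=q(14\Gamma^2C_*+18M\Gamma).$$
Finally, strong convexity in the warm variables gives $E(\mathbf f)\le\frac\Gamma2\sum_{j\text{ warm}}G_j^2$, which proves (b). ∎

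## Appendix C

*Proof of Lemma 6.* Let $Z=G_n(e)\setminus G_{n'}(e')$. For $a\in Z$ we have $u_{n'}(a-e')<l_{n'}(a+e')$, and hence
$$u_{n'}(a)-l_{n'}(a)\le[u_{n'}(a)-u_{n'}(a-e')]+[l_{n'}(a+e')-l_{n'}(a)].$$
Both functions are monotone with values in $[0,1]$, so each bracket has integral at most $e'$ over $J$. By Markov's inequality, removing a set of measure at most $2\sqrt{e'}$ from $Z$ leaves a set $Z'$ on which
$$u_{n'}(a)-l_{n'}(a)\le\sqrt{e'}\le2^{-4D}.\tag{14}$$

Divide $J$ into at most $1/e$ intervals of length at most $e/2$. It suffices to prove that $|Z'\cap I|\le12(n'-n)e'$ for each such interval $I$. Suppose that $a_0\in Z'\cap I$, and put $z=u_n(a_0-e)$. Since $a_0\in G_n(e)$, every $a\in I$ satisfies
$$l_n(a)\le l_n(a+e')\le z\le u_n(a-e')\le u_n(a).\tag{15}$$
For $a\in I$, let $y_m(a)$, $n\le m\le n'$, be the trajectory for $\varphi_a$ with $y_n(a)=z$. Fix $a\in Z'\cap I$, and abbreviate $y_m=y_m(a)$, $d_m=|y_m-a|$ and $\eta_m=\eta_m(y_m)$.

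First, this trajectory comes close to $a$. At every point with $|x-a|\ge3e'$ we have
$$\varphi^-_{a-e'}(x)\le\varphi_a(x)\le\varphi^+_{a+e'}(x).$$
If $d_m\ge3e'$ for all $n\le m<n'$, then (9) and (15) would give $l_{n'}(a+e')\le y_{n'}\le u_{n'}(a-e')$. This contradicts $a\notin G_{n'}(e')$. We may therefore fix $m\in[n,n')$ with $d_m<3e'$.

Second, all steps before $m$ are small. By (9) and (15), $l_r(a)\le y_r\le u_r(a)$ for $n\le r\le n'$, and
$$u_{r+1}(a)-y_{r+1}\ge\tfrac12\big(u_r(a)-y_r\big)+\mu\eta_rd_r.$$
With (14), this gives $\eta_rd_r\le96\cdot2^{-3D}$ for $n\le r<n'$. By (8), $d_r-d_{r+1}\le\eta_r/4$. Hence $d_r(d_r-d_{r+1})\le24\cdot2^{-3D}$, which implies
$$d_r\le d_{r+1}+5\cdot2^{-3D/2}.$$
Going backward from $m$, we obtain $d_r\le8D\,2^{-3D/2}$ for $n\le r\le m$. The lower bound in (8) then gives
$$\eta_r\le32(d_r+d_{r+1})\le512D\,2^{-3D/2}\qquad(n\le r<m).$$

Third, the point visited at time $m$ depends only weakly on the minimizer. For any $a'\in I$, identity (9) gives
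$$|y_m(a')-y_m(a)|\le2^D\sum_{n\le r<m}2\mu\eta_r|a'-a|\le11D^2\,2^{-D/2}|a'-a|.$$
Choose $D_0$ so that the last coefficient is at most $1/2$ for all $D\ge D_0$. If $a'$ also satisfies $|y_m(a')-a'|<3e'$, then $|a'-a|\le6e'+|a'-a|/2$, and so $|a'-a|\le12e'$.

Thus the points of $Z'\cap I$ associated with a given $m$ form a set of diameter at most $12e'$. There are $n'-n$ possible values of $m$, which proves the lemma. ∎
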